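\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{mathtools,amssymb,amsthm,enumitem,cite}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Int}{\operatorname{int}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}

\begin{document}

\title{Indefinite Delta Dissipativity: Converse Theorems and Compositional Conditions for Global Energy Functions of Lossy Power Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local delta dissipativity certifies power system stability device by device, without knowledge of the equilibrium. Its storage functions are positive, so a certified region cannot surround the unstable equilibria that decide transient stability. We show that removing the sign constraint gives a global theory with the same coupling inequality. We consider smooth devices with a compact invariant state set, a compact convex input range and a generic rank property, and quadratic supply rates that are nonpositive at constant input. An indefinite storage function exists for some such supply rate if and only if, under constant inputs, all equilibria are hyperbolic, all solutions converge, and the equilibrium branches are not joined in a cycle. If the equilibria are hyperbolic and linearly controllable, a prescribed supply rate admits a smooth storage function exactly when it satisfies an integral inequality along trajectories. When the coupling inequality holds and the network keeps the inputs in range, the storage functions add up to a global energy function of the lossy system. Every choice of one branch per device then gives exactly one equilibrium, whose index and energy are sums of device constants. If each device has one stable branch, almost all solutions converge to one equilibrium, and the energy of the closest unstable equilibrium is known without computing any equilibrium. The conditions require an angle reference. We verify them in closed form for any number of sufficiently damped classical machines with dominant ties to an infinite bus and arbitrary line impedance angles.
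\end{abstract}

\section{Introduction}

\subsection{Motivation and Literature Review}

\IEEEPARstart{D}{irect} methods for transient stability need an energy function and its value at a critical unstable equilibrium point (UEP) \cite{ChiangThorp}. Both are hard to obtain. For a fixed system, an energy function is known to exist under nondegeneracy assumptions when the transfer conductances are small enough, but there is no general formula \cite{Chiang}. Finding the closest UEP then requires a search among the equilibria of the whole system, which must be repeated when the network changes.

Yang \emph{et al.} \cite{PartI,PartII} proposed an approach that is compositional and equilibrium-free. Building on delta dissipativity \cite{Schweidel} and Krasovskii passivity \cite{Kawano}, they introduced local delta dissipativity (LDD). Each device satisfies a dissipation inequality in the time derivatives of its port variables, and one matrix inequality accounts for the network, which may be lossy. The storage function is bounded above and below by class $\mathcal K$ functions of the norm of the vector field. Consequently, every isolated equilibrium inside the certified region is stable, and the region has to stop short of the UEPs. The later results in \cite{IODP,PortShaping} are also regional. This leaves open whether device-level, equilibrium-free certificates can describe the global dynamics, and which devices admit them.

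Several theories treat interconnections with multiple equilibria. Storage functions without a sign constraint go back to cyclo-dissipativity \cite{HillMoylan}. Dominance theory \cite{Forni,Miranda} uses quadratic forms of fixed signature, and the signatures add under interconnection. However, its convergence criterion allows at most one unstable eigenvalue per equilibrium, as does the small-gain theorem for 2-contraction \cite{TwoContraction}. Even two uncoupled bistable devices violate this restriction. Acyclicity conditions underlie input-to-state stability for multistable systems \cite{AngeliEfimov}, which bounds the effect of disturbances through their size. Almost global stability of gradient-like subsystems is known to compose in bounded cascades \cite{Welde}, whereas a power network is a feedback interconnection. The equilibria of weakly coupled bistable units can be continued uniformly in the network size \cite{MacKay}. Frequency-domain criteria give global convergence for Lur'e systems with periodic nonlinearities \cite{Leonov}. To our knowledge, none of these results gives equilibrium-free energy levels for feedback networks of general nonlinear devices.

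\subsection{Contributions and Novelty}

We keep the quadratic supply rates and the coupling inequality of \cite{PartI}, but let the storage function have any sign. We call the resulting property \textbf{indefinite delta dissipativity (IDD)}. Throughout, the devices are smooth and satisfy Assumption~\ref{as:device}, and the supply rates are nonpositive at constant input.

\begin{enumerate}[label=(\roman*)]
\item \textbf{Which devices admit a global certificate.} A device is IDD for some supply rate if and only if, under constant inputs, its equilibria are hyperbolic, its solutions converge, and its equilibrium branches form no cycle (Theorem~\ref{th:exist}). For the classical generator this is exactly the pull-in condition of the damped pendulum.

\item \textbf{Which supply rates can be certified.} If the equilibria are hyperbolic and linearly controllable, a smooth storage function exists for a given supply rate if and only if a strict integral inequality holds along trajectories (Theorem~\ref{th:exact}). Requiring a smooth storage function therefore costs nothing at the device level.

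\item \textbf{From device certificates to the global dynamics.} Under the coupling inequality and an input-range condition, the weighted sum of the storage functions is a global energy function. The equilibria correspond one-to-one to the tuples of device branches, with additive indices and energies (Theorem~\ref{th:compose}). If each device has one stable branch, the closest-UEP energy is a minimum of weighted device constants (Theorem~\ref{th:uep}).
\end{enumerate}

The network conditions are sufficient only. They exclude bifurcations of unstable as well as stable equilibria, and they require an angle reference. The proofs use Conley's construction of Lyapunov functions from chains \cite{Conley} and the smoothing of action potentials from weak KAM theory \cite{Fathi}.

\subsection{Organization}

Section~\ref{sec:model} describes the model. Section~\ref{sec:idd} defines IDD and proves the two converse theorems. Section~\ref{sec:compose} treats interconnections, and Section~\ref{sec:uep} treats transient stability. Section~\ref{sec:example} gives an explicit energy function for a lossy multimachine system, and Section~\ref{sec:end} concludes.

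\emph{Notations}: $|\cdot|$ is the Euclidean norm, $\jj=\sqrt{-1}$, and subscripts $x,u$ denote partial derivatives. A matrix is \emph{hyperbolic} if it has no eigenvalue on the imaginary axis. Its \emph{index} is the number of its eigenvalues with positive real part. Both terms apply to an equilibrium through its Jacobian. The symbols $c,c_0,c_1,\dots$ denote positive constants.

\section{Problem Formulation}\label{sec:model}

\subsection{Devices and Equilibrium Branches}

Each bus $i=1,\dots,N$ carries a device, which we write without the bus subscript as
\begin{equation}\label{eq:device}
\dot x=f(x,u),\qquad y=h(x,u).
\end{equation}
The state lies in a product of $n$ lines and circles, so angles are taken modulo $2\pi$. The port variables $u,y\in\rr^m$ are typically the $DQ$ voltage and current. A static bus has $n=0$. Let $K$ be a nonempty compact set of states and $U$ a nonempty compact convex set of inputs. We write $z=(x,u)$ and take $f,h$ to be $C^\infty$ near $\cD:=K\times U$. The following is assumed throughout.

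\begin{assumption}[\textit{Device domain}]\label{as:device}
(i) $K$ is positively invariant under every continuous input with values in $U$. (ii) $f\ne0$ on $\partial K\times U$. (iii) $Df=[f_x\ \ f_u]$ has rank $n$ at every zero of $f$ in $\cD$.
\end{assumption}

Item (iii) is generic by Sard's theorem, and it permits saddle-node and Hopf points. We call \eqref{eq:device} with a constant input the \emph{frozen} device.

Suppose that $f_x$ is hyperbolic at all zeros of $f$ in $\cD$. This property and item (ii) persist when $U$ is enlarged to a small compact convex neighborhood $U'$. By the implicit function theorem, the zero set in $K\times U'$ is a finite covering of $U'$. The covering is trivial because $U'$ is convex. The zero set is thus a finite disjoint union of smooth graphs $x=x^a(u)$, called \emph{branches}, and each has a constant index $\nu^a$. A static device has one branch, of index zero.

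Put
\[
\rho_a(z):=\operatorname{dist}(x,x^a(u)),\qquad \rho:=\min_a\rho_a .
\]
Near $\cD$, each of $|f|$ and $\rho$ is bounded by a constant multiple of the other. For small $r_0$, the \emph{tubes} $\{\rho_a\le r_0\}$ over $U'$ are disjoint and lie in $(\Int K)\times U'$.

We write $a\to b$ if, for some $u\in U$, the frozen device has a nonconstant solution in $K$ that tends to $x^a(u)$ as $t\to-\infty$ and to $x^b(u)$ as $t\to+\infty$. This defines the \emph{branch graph}. Different arrows may come from different inputs, and a loop $a\to a$ counts as a cycle.

\subsection{Interconnection via the Power Network}

As in \cite{PartI}, the network is algebraic and linear in the port variables. With the variables of all devices stacked, the system is
\begin{equation}\label{eq:dae}
\dot x=f(x,u),\qquad 0=u-d+Ch(x,u).
\end{equation}
The constant vector $d$ represents ideal sources. No symmetry or losslessness is assumed of the matrix $C$. For the whole system, $K$, $U$ and $\cD$ denote the products of the device sets.

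\subsection{Problem Statement}

We seek conditions on the devices and on $(C,d)$ that provide an \emph{energy function}, that is, a function that decreases strictly along all nonconstant solutions of \eqref{eq:dae} in $\cD$. We also seek the number, the indices and the energies of the equilibria, without solving the equilibrium equations of \eqref{eq:dae}.

\section{Indefinite Delta Dissipativity}\label{sec:idd}

\subsection{Definition and Structure of Storage Functions}

Consider one device, and let $v\in\rr^m$ stand for $\dot u$. For a function $F(z)$, set
\[
\dot F(z,v):=F_xf+F_uv,\qquad \dot y(z,v):=h_xf+h_uv,\qquad \sigma(z,v):=|f|^2+|v|^2 .
\]
A \emph{supply rate} is a quadratic form
\begin{equation}\label{eq:supply}
w(v,\eta)=\begin{bmatrix}v\\ \eta\end{bmatrix}^{\T}X\begin{bmatrix}v\\ \eta\end{bmatrix}
\quad\text{with}\quad w(0,\eta)\le0\ \text{ for all }\eta .
\end{equation}
The sign requirement is not imposed in \cite{PartI}. It makes an ideal source an admissible environment, and it holds for the gain and passivity supply rates.

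\begin{definition}[\textit{IDD}]
The device is IDD$(X)$ if there are $\varepsilon>0$, a neighborhood $\cN$ of $\cD$ and a $C^2$ storage function $S:\cN\to\rr$ such that
\begin{equation}\label{eq:idd}
\dot S\le w(v,\dot y)-\varepsilon\sigma\qquad\text{for all }z\in\cN,\ v\in\rr^m .
\end{equation}
For a static device we take $S=0$.
\end{definition}

We will use the inertia theorem \cite{Ostrowski}: if $P$ is symmetric and $PA+A^\T P\prec0$, then $P$ is nonsingular, $A$ is hyperbolic, and the index of $A$ equals the number of negative eigenvalues of $P$.

\begin{lemma}[\textit{Storage at the equilibria}]\label{le:local}
Let the device be IDD$(X)$. At each zero of $f$ in $\cD$, we have $\nabla S=0$ and $\nabla^2S=2Df^\T P\,Df$, where $P$ is symmetric and
\begin{equation}\label{eq:lmi}
2\xi^\T P(f_x\xi+f_uv)\le w(v,h_x\xi+h_uv)-\varepsilon(|\xi|^2+|v|^2)\qquad\text{for all }\xi,v .
\end{equation}
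The matrix $f_x$ is hyperbolic, and its index is the number of negative eigenvalues of $P$. On each branch $a$, $S$ equals a constant $l^a$, called the \emph{level} of the branch.
\end{lemma}

\begin{proof}
Let $z^*$ be a zero. Evaluate \eqref{eq:idd} at the point $z^*+t\zeta$ and the rate $tv$. The right side is $O(t^2)$ and $t$ may have either sign, so $S_xDf=0$ and $S_u=0$ at $z^*$. The rank condition gives $\nabla S(z^*)=0$.

The same argument applies to all zeros near $z^*$. They form a manifold with tangent space $\ker Df$, so $\nabla^2S(z^*)$ vanishes on $\ker Df$ and has the stated form. Put $\xi=Df\,\zeta$, which ranges over $\rr^n$. Dividing the inequality by $t^2$ and letting $t\to0$ gives \eqref{eq:lmi}.

With $v=0$, \eqref{eq:supply} and \eqref{eq:lmi} give $Pf_x+f_x^\T P\prec0$, and the inertia theorem applies. Finally, each branch is a smooth graph over a convex set, and $\nabla S=0$ on it.
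\end{proof}

Both the level and the signature of $P$ may differ from branch to branch. This freedom is essential. A Krasovskii function $f^\T Pf$ vanishes at every equilibrium, so it cannot decrease along a solution that runs from a saddle to a sink.

\subsection{Devices That Admit a Storage Function}

\begin{theorem}[\textit{Existence}]\label{th:exist}
The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The device is IDD$(X)$ for some supply rate \eqref{eq:supply}.
\item The device is IDD with $w=\gamma^2|v|^2-|\eta|^2$ for some $\gamma>0$.
\item For every $u\in U$, all equilibria of the frozen device in $K$ are hyperbolic and all its solutions in $K$ converge. Moreover, the branch graph has no cycle.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (b) implies (a). Assume (a). Lemma~\ref{le:local} gives hyperbolicity. Along frozen solutions $\dot S\le-\varepsilon|f|^2$, so they converge by LaSalle's principle, the equilibria being isolated. An arrow $a\to b$ forces $l^a>l^b$, which excludes cycles. This proves (c).

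Now assume (c). Let $\Phi_t$ be the frozen flow acting on $z=(x,u)$. For $t\in[0,1]$ it is smooth near $\cD$ and maps $\cD$ into itself. Let $\Lambda\ge1$ be a common Lipschitz constant of these maps on $\cD$, and put $\Phi=\Phi_1$.

1) \emph{A function near the branches.} For a hyperbolic matrix $A$, the inequality $PA+A^\T P\prec0$ has a symmetric solution. The inequality is open in $A$ and convex in $P$. A partition of unity therefore gives smooth solutions $P^a(u)$ for $A=f_x(x^a(u),u)$. Let $Q$ be a smooth function that equals $(x-x^a(u))^\T P^a(u)(x-x^a(u))$ near each branch $a$. For small $r_0$,
\begin{equation}\label{eq:Q}
Q_xf\le-c_1|f|^2,\qquad |Q_u|\le c_2|f|\qquad\text{on }\{\rho\le r_0\}.
\end{equation}

2) \emph{Only equilibria are chain recurrent.} An $s$-chain is a sequence $z_0,\dots,z_J$ in $\cD$, with $J\ge1$, such that $\operatorname{dist}(\Phi z_j,z_{j+1})<s$ for all $j<J$. Suppose that $f(z)\neq0$ and that for every $k$ there is a $(1/k)$-chain from $z$ to itself. Along a subsequence, these finite sets converge in the Hausdorff metric to a compact set $\Gamma\ni z$ with $\Phi\Gamma\subset\Gamma$.

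Since frozen solutions converge, $\Gamma$ meets a branch. By acyclicity, we can choose a branch $a$ that meets $\Gamma$ and has no arrow to any branch that meets $\Gamma$. Fix $r>0$ with $\Lambda r<\min\{r_0,\rho_a(z)\}$.

The $k$th chain contains a point at which $\rho_a=o(1)$. Follow the chain cyclically from there to the first point at which $\rho_a\ge r$. Each step satisfies
\[
\rho_a(z_{j+1})\le\Lambda\rho_a(z_j)+O(1/k).
\]
Hence the number of steps tends to infinity, and $\rho_a\le\Lambda r+o(1)$ at the last point. A diagonal subsequence gives points $z^0,z^{-1},\dots$ of $\Gamma$ with
\[
\Phi z^{-j}=z^{-j+1},\qquad \rho_a(z^{-j})\le r\quad(j\ge1),\qquad r\le\rho_a(z^0)\le\Lambda r .
\]
The frozen solution through $z^0$ is nonconstant and stays in $\{\rho_a\le\Lambda r\}$ for all negative times. By \eqref{eq:Q} and LaSalle's principle in reverse time, it tends to branch $a$ as $t\to-\infty$. Its forward limit lies in $\Gamma$. This contradicts the choice of $a$.

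3) \emph{A function away from the branches.} Let $z\in\cD$ with $f(z)\ne0$. Choose $s$ so that no $s$-chain leads from $z$ to itself. Let $R$ be the set of endpoints of $s$-chains that start at $z$. It is open in $\cD$, it does not contain $z$, and it contains the closure $F_0$ of $\Phi(R\cup\{z\})$. So $F_0$ and $F_1:=\cD\setminus R$ are disjoint compact sets.

Take a smooth function $\chi$ with values in $[0,1]$ that equals $0$ near $F_0$ and $1$ near $F_1$. Put $W^z:=\int_0^1\chi\circ\Phi_t\,dt$. Then
\[
W^z_xf=\chi\circ\Phi-\chi .
\]
This is nonpositive on $\cD$, because $\chi=1$ on $F_1$ and $\chi\circ\Phi=0$ on $R$. At $z$ it equals $-1$. Every zero of $f$ in $\cD$ is fixed by the flow and hence lies in $F_0\cup F_1$. Thus $W^z$ is constant on a full neighborhood of each such zero.

By compactness, a finite sum $W$ of these functions satisfies $W_xf<0$ on $\cD\cap\{\rho\ge r_0\}$.

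4) \emph{Assembly.} For small $\theta>0$, the function $S=W+\theta Q$ satisfies $S_xf<0$ at all points of $\cD$ where $f\ne0$. Near each zero it differs from $\theta Q$ by a constant. By \eqref{eq:Q} and compactness, $S_xf\le-c_3|f|^2$ and $|S_u|\le c_4|f|$ on a neighborhood of $\cD$. Therefore
\[
\dot S\le-\frac{c_3}{2}|f|^2+\frac{c_4^2}{2c_3}|v|^2 .
\]
Also $|\dot y|^2\le c_5\sigma$ there. After multiplying $S$ by $2(c_5+1)/c_3$, we obtain $\dot S\le\gamma^2|v|^2-|\dot y|^2-\sigma$ for large $\gamma$. This proves (b).
\end{proof}

\subsection{Supply Rates That Admit a Storage Function}

The set of networks that can be certified depends on $X$, so it matters which supply rates are attainable. Below, a \emph{trajectory} is a solution of \eqref{eq:device} on a finite interval with $u$ absolutely continuous and $v=\dot u\in L^2$.

\begin{theorem}[\textit{Exactness}]\label{th:exact}
Suppose that $f_x$ is hyperbolic and $(f_x,f_u)$ is controllable at every zero of $f$ in $\cD$. Fix a supply rate \eqref{eq:supply}. The device is IDD$(X)$ if and only if there are an open neighborhood $\cN$ of $\cD$ and constants $\varepsilon,\beta>0$ such that every trajectory in $\cN$ satisfies
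\begin{equation}\label{eq:io}
\int w(\dot u,\dot y)\,dt\ \ge\ \varepsilon\int\big(|\dot x|^2+|\dot u|^2\big)\,dt-\beta .
\end{equation}
\end{theorem}

No global reachability is assumed. We use the Kalman--Yakubovich--Popov (KYP) lemma in the following form \cite{Rantzer}. Let $A$ be hyperbolic, let $(A,B)$ be controllable, and let $F$ be a real quadratic form. Suppose that the Hermitian extension of $F$ satisfies $F((\jj\omega I-A)^{-1}Bv,v)\ge0$ for all real $\omega$ and complex $v$. Then some symmetric $P$ satisfies $2\xi^\T P(A\xi+Bv)\le F(\xi,v)$ for all real $\xi,v$.

\begin{proof}
Necessity follows by integrating \eqref{eq:idd} on a neighborhood where $S$ is bounded.

Conversely, assume \eqref{eq:io}. Applied to a frozen solution in $K$, it shows that $f$ has zeros in $\cD$. Choose a compact neighborhood $Z=K'\times U'\subset\cN$ of $\cD$ whose only zeros are the branches over $U'$, all hyperbolic and controllable.

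1) \emph{Convexity in $v$.} Start at any $(x_0,u_0)\in\cN$ and apply the input $u_0+k^{-1/2}v\sin kt$ on a short interval $[0,\tau]$. Divide \eqref{eq:io} by $k\tau$, let $k\to\infty$, and then let $\tau\to0$. This gives
\begin{equation}\label{eq:convex}
w(v,h_uv)\ge\varepsilon|v|^2\qquad\text{on }\cN .
\end{equation}

2) \emph{A storage function near the branches.} Fix a zero in $Z$. By hyperbolicity and the implicit function theorem, a small sinusoidal input produces a periodic solution. It agrees with the linear response up to an error that is quadratic in the amplitude in the $C^1$ norm. Repeating the period removes $\beta$ from \eqref{eq:io}. Letting the amplitude tend to zero gives the frequency inequality of the KYP lemma for all $\omega\neq0$, and by continuity for $\omega=0$, with $F$ equal to the right side of \eqref{eq:lmi}.

Hence \eqref{eq:lmi} has a solution $P$ at each zero in $Z$. With $3\varepsilon/4$ in place of $\varepsilon$, the same $P$ works at nearby points. A partition of unity gives a smooth $P(z)$, compactly supported in $\cN$, that works near all these zeros. Define
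\[
S_0:=f^\T P(z)f,\qquad L(z,v):=w(v,\dot y)-\dot S_0-\tfrac\varepsilon4\sigma .
\]
We have $\dot S_0=2f^\T P(f_xf+f_uv)+O(|f|\sigma)$. So $L\ge\frac\varepsilon4\sigma$ on $\{\rho\le r_0\}$ if $r_0$ is small. By \eqref{eq:convex}, $L$ is a convex quadratic polynomial in $v$ whose leading part is at least $\frac{3\varepsilon}4|v|^2$. It follows that
\begin{equation}\label{eq:Llow}
L\ge\tfrac\varepsilon4\sigma-c_0\mathbf 1_{\{\rho\ge r_0\}}\quad\text{on }Z,\qquad |L|\le c_0\sigma\quad\text{near }Z .
\end{equation}
Since $S_0$ is bounded, there is a constant $\beta'$ such that every trajectory in $\cN$ satisfies
\begin{equation}\label{eq:Lint}
\int L\,dt\ge\tfrac{3\varepsilon}4\int\sigma\,dt-\beta' .
\end{equation}

3) \emph{Connections along a branch.} Regard $z$ as the state and $v$ as the control. The linearization at each zero is controllable, because $(f_x,f_u)$ is. By the implicit function theorem, two points within a small distance $s$ of a zero can be joined in unit time, with control and displacement $O(s)$. The estimate is uniform by compactness, and it gives $\int\sigma\,dt=O(s^2)$.

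Moving along a branch in $J$ such steps therefore costs $O(1/J)$, which is arbitrarily small. Hence, for small $r$, any point of a tube $\{\rho_a\le r\}$ can be steered to any other point of that tube by a trajectory in $\cN$ with
\begin{equation}\label{eq:join}
\int|L|\,dt\le c_1r^2 .
\end{equation}

4) \emph{Closed curves have nonnegative cost.} For an integer $k>1/r_0$ and any piecewise smooth curve $z(\cdot)$ in $Z$, not necessarily a trajectory, define
\[
\mathcal J_k:=\int_{\{t:\ \rho(z(t))>1/k\}}\Big(L(z,\dot u)+k\,|\dot x-f(z)|\Big)\,dt .
\]
We claim that for some $k$, $\mathcal J_k\ge0$ on all closed curves.

Suppose not. Fix $\Theta>0$ and a small $r<r_0/2$. For each $k>1/r$, take a closed curve with $\mathcal J_k<0$. By \eqref{eq:Llow}, it spends positive time in $\{\rho\ge r_0\}$. Traverse it repeatedly, and cut the result into consecutive arcs that each spend time exactly $\Theta$ in that set. The accumulated cost tends to $-\infty$, so some arc has $\mathcal J_k<0$. On that arc, \eqref{eq:Llow} gives
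\begin{equation}\label{eq:budget}
\int_{\{\rho>1/k\}}\Big(\tfrac\varepsilon4\sigma+k|\dot x-f|\Big)\,dt\le c_0\Theta .
\end{equation}

Call an \emph{excursion} the closure of a maximal subinterval of the arc on which $\rho>r$ and on which $\rho\ge r_0$ at some time. The excursions have four properties.
\begin{itemize}
\item Their durations and the $L^2$ norms of $\dot u$ on them are bounded independently of $k$. This follows from \eqref{eq:budget} and $\sigma\ge cr^2$.
\item Their number is at most some $J(\Theta)$ that is independent of $r$ and $k$. Indeed, if there are at least two, each crosses the layer $r_0/2\le\rho\le r_0$. In this layer $\sigma$ is bounded below, so $|\dot z|\le c\sigma+|\dot x-f|$. As $\rho$ is Lipschitz, each crossing contributes a fixed positive amount to \eqref{eq:budget}.
\item The sum of $\int L\,dt$ over them is negative. Outside them $\rho<r_0$, and the contribution to $\mathcal J_k$ is nonnegative.
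\item The end of one and the start of the next lie in the same tube $\{\rho_a\le r\}$, because $\rho<r_0$ in between.
\end{itemize}

Let $k\to\infty$ along a subsequence for which the number of excursions is constant, their durations converge, and the rates $\dot u$ converge weakly in $L^2$. By \eqref{eq:budget}, $\int|\dot x-f|\,dt\to0$ on each excursion. By the Arzel\`a--Ascoli theorem, a further subsequence converges uniformly to trajectories in $Z$.

Since $L$ is convex and quadratic in $v$ with continuous coefficients, its integral is lower semicontinuous under this convergence. So the sum of $\int L\,dt$ over the limit trajectories is nonpositive. Together they spend time at least $\Theta$ in the closed set $\{\rho\ge r_0\}$, where $\sigma\ge c_2$.

Join them by step 3 into one trajectory. Then \eqref{eq:Lint} and \eqref{eq:join} give
\[
\tfrac{3\varepsilon}4c_2\Theta-\beta'\le\int L\,dt\le J(\Theta)\,c_1r^2 .
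\]
This is false if we first choose $\Theta$ large and then $r$ small. The claim is proved.

5) \emph{Construction of $S$.} Fix $k$ as in the claim, and fix a base point in each component of $\Int Z$. Let $S_1(z)$ be the infimum of $\mathcal J_k$ over curves in $\Int Z$ from the base point to $z$. Appending a fixed return curve and using the claim shows that $S_1(z)$ is finite. Moreover, $S_1(z')-S_1(z)\le\mathcal J_k$ for every curve in $\Int Z$ from $z$ to $z'$.

Applied to unit-speed segments, this shows that $S_1$ is locally Lipschitz, and locally constant on $\{\rho<1/k\}$. Applied to short trajectories, it gives $\dot S_1\le L$ for all $v$ wherever $S_1$ is differentiable. Here we use that $L\ge0$ on $\{\rho\le1/k\}$.

Let $S_2$ be the mollification of $S_1$ at a small scale $s$. On a compact neighborhood of $\cD$ in $\Int Z$, averaging the last inequality gives
\[
\dot S_2\le L+O(s)(1+|v|^2).
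\]
Where $\rho\ge1/(2k)$, we have $\sigma\ge c(1+|v|^2)$, so the error is at most $\varepsilon\sigma/8$ for small $s$. Where $\rho<1/(2k)$, we have $\dot S_2=0\le L$. Hence the smooth function $S=S_0+S_2$ satisfies \eqref{eq:idd} with $\varepsilon/8$ in place of $\varepsilon$.
\end{proof}

\begin{remark}[\textit{Relation to LDD}]
Suppose that an IDD device has only one branch, of index zero, and normalize its level to zero. Then $P\succ0$ in Lemma~\ref{le:local}. Also $S>0$ off the branch, since $S$ decreases to zero along frozen solutions. Thus $c_1|f|^2\le S\le c_2|f|^2$ on $\cD$, and the device is LDD$(X,\cD)$ in the sense of \cite{PartI}. In this case Theorems~\ref{th:exist} and~\ref{th:exact} also prove the existence of LDD storage functions.
\end{remark}

\section{Global Dynamics Induced by Indefinite Delta Dissipativity}\label{sec:compose}

We return to the interconnection \eqref{eq:dae}.

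\begin{condition}[\textit{Devices}]\label{co:dev}
Each device $i$ is IDD$(X_i)$, with supply rate $w_i$, storage function $S_i$, branch indices $\nu_i^a$ and branch levels $l_i^a$.
\end{condition}

\begin{condition}[\textit{Coupling}]\label{co:couple}
There are $p_i>0$ such that $\sum_ip_iw_i(v_i,\eta_i)\le0$ whenever $v=-C\eta$.
\end{condition}

\begin{condition}[\textit{Input range}]\label{co:range}
$d-Ch(x,u)\in\Int U$ for all $(x,u)\in\cD$.
\end{condition}

Condition~\ref{co:couple} is the coupling matrix inequality of \cite{PartI}. Condition~\ref{co:range} can be checked from bounds on the device outputs. At an equilibrium in $\cD$, each device sits on one of its branches. We call the resulting tuple $\mathbf a=(a_1,\dots,a_N)$ the \emph{label} of the equilibrium.

\begin{theorem}[\textit{Energy function and equilibria}]\label{th:compose}
Let Conditions~\ref{co:dev} and~\ref{co:couple} hold, and put $S:=\sum_ip_iS_i$.
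\begin{enumerate}
\item The matrix $I+Ch_u$ is nonsingular on $\cD$. For some $\varepsilon>0$, solutions of \eqref{eq:dae} in $\cD$ satisfy $\dot S\le-\varepsilon(|\dot x|^2+|\dot u|^2)$.
\item Every equilibrium in $\cD$ is hyperbolic. If its label is $\mathbf a$, then
\begin{equation}\label{eq:add}
\text{index}=\sum_i\nu_i^{a_i},\qquad S=\sum_ip_il_i^{a_i}.
\end{equation}
Every solution that remains in $\cD$ converges to an equilibrium.
\item Suppose that Condition~\ref{co:range} also holds. Then for each $x\in K$ the algebraic equation has exactly one solution $u(x)\in U$, and $K$ is positively invariant. Every tuple $\mathbf a$ is the label of exactly one equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varepsilon=\min_ip_i\varepsilon_i$, where $\varepsilon_i$ is the constant of device $i$ in \eqref{eq:idd}.

1) The terms of \eqref{eq:idd} that are quadratic in $v$ give \eqref{eq:convex} for each device. Suppose that $(I+Ch_u)v=0$ and put $\eta=h_uv$. Then $v=-C\eta$, so
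\[
\varepsilon|v|^2\le\sum_ip_iw_i(v_i,\eta_i)\le0,
\]
and $v=0$. Along a solution we have $\dot u=-C\dot y$. Summing \eqref{eq:idd} with weights $p_i$ gives the bound on $\dot S$.

2) At an equilibrium, the Jacobian of \eqref{eq:dae} after elimination of $u$ is
\[
A=f_x+f_uF,\qquad F:=-(I+Ch_u)^{-1}Ch_x .
\]
For any $\xi$, the vectors $v=F\xi$ and $\eta=h_x\xi+h_uv$ satisfy $v=-C\eta$. Let $P=\operatorname{blkdiag}(p_iP_i)$, with $P_i$ from Lemma~\ref{le:local}. The weighted sum of \eqref{eq:lmi} gives $2\xi^\T PA\xi\le-\varepsilon|\xi|^2$.

By the inertia theorem, $A$ is hyperbolic and its index is the number of negative eigenvalues of $P$. Lemma~\ref{le:local} now gives \eqref{eq:add}. The equilibria in $\cD$ are isolated, so convergence follows from part 1 and LaSalle's principle.

3) We use the following fact. If a smooth map $T$ sends $U$ into $\Int U$, then $u\mapsto u-T(u)$ has Brouwer degree one at zero, as the straight homotopy from $T$ to an interior point shows. If its Jacobian determinants at all zeros are nonzero and of one sign, there is therefore exactly one zero, and the sign is positive.

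Fix $x\in K$ and take $T(u)=d-Ch(x,u)$. By part 1, $\det(I+Ch_u)$ has one sign on $U$. Hence $u(x)$ exists and is unique, and $\det(I+Ch_u)>0$ on $\cD$. By compactness, the same argument works for $x$ near $K$. So $u(x)$ is smooth near $K$ and takes values in $\Int U$. Assumption~\ref{as:device}(i) then gives the invariance of $K$.

Next fix $\mathbf a$, and let $x^{\mathbf a}(u)$ stack the corresponding branches. The equilibria with label $\mathbf a$ are the zeros of
\[
G(u):=u-d+Ch(x^{\mathbf a}(u),u).
\]
Its Jacobian is $DG=I+Ch_u-Ch_xf_x^{-1}f_u$. At a zero, the two Schur complement formulas give
\[
\det f_x\,\det DG=\det\begin{bmatrix}f_x&f_u\\ Ch_x&I+Ch_u\end{bmatrix}=\det(I+Ch_u)\,\det A .
\]
By part 2, the real matrices $f_x$ and $A$ are hyperbolic and have the same size and index. Their determinants therefore have the same sign. Hence $\det DG>0$ at every zero, and $G$ has exactly one zero.
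\end{proof}

\begin{remark}[\textit{Network size}]
Suppose that the devices are drawn from a finite list of models that satisfy Theorem~\ref{th:exist}(c). Let $\gamma$ be the largest of their gains in (b). Then Condition~\ref{co:couple} holds with $p_i=1$ whenever the spectral norm of $C$ is at most $1/\gamma$, for every $N$. A device may itself be a strongly meshed area with several ports.
\end{remark}

\begin{remark}[\textit{Scope}]
A system that is invariant under a common rotation of all angles has circles of equilibria. These are not hyperbolic, so the conditions require an angle reference such as an infinite bus. Also, no equilibrium in $\cD$ can bifurcate within a family of certified networks. For strongly coupled machines, an LDD certificate may therefore exist near the operating point when no global certificate exists.
\end{remark}

\section{Equilibrium-Free Transient Stability Assessment}\label{sec:uep}

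In \cite{PartI}, the critical level is the minimum of $S$ over the boundary of the certified region. Formula \eqref{eq:add} replaces this system-wide optimization by a comparison of device constants. We write $S(x)$ for $S(x,u(x))$.

\begin{theorem}[\textit{Closest UEP}]\label{th:uep}
Let Conditions~\ref{co:dev}--\ref{co:range} hold. Suppose that each device has exactly one branch of index zero, denoted by $a=0$, and that some device has another branch. Normalize $l_i^0=0$ and put
\begin{equation}\label{eq:level}
\bar l:=\min_{i}\ \min_{a\ne0}\ p_il_i^a,\qquad \Omega:=\{x\in K: S(x)<\bar l\}.
\end{equation}
Then $\bar l>0$, and the following hold.
\begin{enumerate}
\item There is exactly one stable equilibrium $x^s$ in $K$. Its region of attraction $\mathcal A\subset K$ contains almost every point of $K$.
\item $\Omega$ is positively invariant, contractible and contained in $\mathcal A$.
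\item Let $(i,a)$ attain the minimum in \eqref{eq:level}. The equilibrium $x^u$ whose label is $a$ at bus $i$ and $0$ elsewhere lies on the boundaries of both $\Omega$ and $\mathcal A$, and
\[
S(x^u)=\bar l=\min_{K\setminus\mathcal A}S .
\]
Thus $x^u$ is a closest UEP, and $\bar l$ is the exact critical level of $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
A frozen equilibrium of positive index lies in $\Int K_i$, so its unstable manifold contains a nonconstant solution in $K_i$. That solution converges to a branch of strictly lower level. The lowest level of each device is therefore attained only at $a=0$, which gives $\bar l>0$.

1) By \eqref{eq:add}, only the label $(0,\dots,0)$ has index zero. Every solution in $K$ converges. The other equilibria are finite in number and hyperbolic with positive index, so their stable manifolds have measure zero.

2) The set $\Omega$ is positively invariant because $S$ decreases. By \eqref{eq:add}, every equilibrium other than $x^s$ has $S\ge\bar l$. So all solutions in $\Omega$ tend to $x^s$. The flow contracts $\Omega$ to $x^s$, and this homotopy is continuous at $t=\infty$ by asymptotic stability.

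3) The equilibrium $x^u$ exists by Theorem~\ref{th:compose}. It lies in $\Int K$ and has $S(x^u)=\bar l$. A nonconstant solution on its unstable manifold has $S<\bar l$ and so lies in $\Omega$. Thus $x^u$ is in the closure of $\Omega\subset\mathcal A$ but is not in $\mathcal A$. The formula for the minimum follows from part 2.
\end{proof}

\begin{remark}[\textit{Pole slips and reuse}]
When the angles are unwrapped, the contractible set $\Omega$ lifts to disjoint invariant copies, each attracted to its own copy of $x^s$. The test $S<\bar l$ therefore rules out a later slip to another copy. The value $\bar l$ is the same for all networks $(C,d)$ that satisfy Conditions~\ref{co:couple} and~\ref{co:range} with the same weights.
\end{remark}

\section{An Illustrative Example}\label{sec:example}

\subsection{Settings}

Consider the classical model with transfer conductances and an infinite bus $\delta_0=0$:
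\begin{equation}\label{eq:swing}
M_i\ddot\delta_i+D_i\dot\delta_i=P_i-\sum_{k=0}^NB_{ik}\sin(\delta_i-\delta_k-\alpha_{ik}),\qquad i=1,\dots,N .
\end{equation}
Here $M_i,D_i,B_{i0}>0$, $B_{ik}\ge0$, $B_{ii}=0$, and $P_i$ now denotes the net power. The angles $\alpha_{ik}$ encode the losses and are arbitrary. Identify $\rr^2$ with $\mathbb C$ and set
\[
y_i=e^{\jj\delta_i},\qquad u_i=B_{i0}e^{\jj\alpha_{i0}}+\sum_{k\ge1}B_{ik}e^{\jj\alpha_{ik}}y_k .
\]
Then \eqref{eq:swing} has the form \eqref{eq:dae}, with the devices
\begin{equation}\label{eq:machine}
\dot\delta=\omega,\qquad M\dot\omega=-D\omega+E,\qquad E:=P+\operatorname{Im}(ue^{-\jj\delta}).
\end{equation}
Take $K=\{|\omega|\le\bar\omega\}$, with $\delta$ unrestricted, for any $\bar\omega>(|P|+\max_U|u|)/D$. Assumption~\ref{as:device} holds, and the linearization is controllable at every equilibrium.

\subsection{Exact Device Condition}

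The frozen device is a damped pendulum with constant torque. If $|u|\le|P|$, it has either no equilibrium or a nonhyperbolic one. If $|u|>|P|$, it has one sink and one saddle, and there is a threshold $D_{\rm cr}(M,P,|u|)\ge0$, Tricomi's critical damping, with the following property \cite{Levi,Leonov}. For $D>D_{\rm cr}$, all solutions converge and there is no saddle loop. For $0<D\le D_{\rm cr}$, there is a rotating periodic solution or a saddle loop. Such orbits lie in $K$.

By Theorem~\ref{th:exist}, the machine is IDD on its whole angle range, for some supply rate, if and only if
\[
|u|>|P|\quad\text{and}\quad D>D_{\rm cr}(M,P,|u|)\qquad\text{for all }u\in U .
\]

\subsection{A Closed-Form Energy Function}

For each machine, choose $r_i$ with $r_iB_{i0}>\sum_{k\ge1}B_{ik}$. Omitting the subscript and writing $B=B_{i0}$, define
\[
q=r+\frac{|P|}{B},\qquad \mu=\frac{2q}{1+q^2},\qquad \kappa=\mu+\frac{(1+\mu)r}{1-q},\qquad H=D^2+(1+2r)MB .
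\]
With $V=|u|$, $\varphi=\arg u-\delta$ and $\Delta=\sqrt{V^2-P^2}$, the storage function of the machine will be
\begin{equation}\label{eq:explicit}
S=\frac{M\omega^2}{2}+\lambda\Big(1-\frac{\Delta\cos\varphi}{V+P\sin\varphi}\Big)-\tau M\Big(\omega E+\frac{D\omega^2}{2}\Big),
\qquad \lambda=\frac{B(1-q^2)^{3/2}}{1+q^2},\quad \tau=\frac{D}{2H}.
\end{equation}
The second term replaces the tilted potential by a periodic one, as in the Bakaev--Guzh technique \cite{Leonov}. It is chosen so that its critical values do not depend on $u$.

\begin{theorem}[\textit{Lossy multimachine system}]\label{th:machines}
Suppose that
\begin{equation}\label{eq:test}
q_i<1\quad\text{and}\quad \kappa_i^2H_i<D_i^2\qquad\text{for every }i .
\end{equation}
Then, for every $N$ and all angles $\alpha_{ik}$, Conditions~\ref{co:dev}--\ref{co:range} hold with the storage functions \eqref{eq:explicit} and the weights $p_i$ given in the proof. System \eqref{eq:swing} has exactly $2^N$ equilibria modulo $2\pi$, of which $\binom Nk$ have index $k$. All solutions converge, and almost all converge to the unique stable equilibrium. The closest-UEP level is $\bar l=2\min_ip_i\lambda_i$.
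\end{theorem}

\begin{proof}
Let $U_i$ be the closed disc with center $B_{i0}e^{\jj\alpha_{i0}}$ and radius $r_iB_{i0}$. Condition~\ref{co:range} holds by the choice of $r_i$.

Consider one machine. On its disc,
\[
(1-q)B\le V-|P|\le V+|P|\le(1+q)B .
\]
Let $\Psi$ be the factor that multiplies $\lambda$ in \eqref{eq:explicit}, and put $g=\Delta/(V+P\sin\varphi)^2$. Differentiation gives $\partial_\varphi\Psi=gE$ and $\partial_V\Psi=-gEP\cos\varphi/\Delta^2$. Hence $\dot\Psi=gE(\zeta-\omega)$, where $\zeta$ is linear in $\dot u$ and
\[
|\zeta|\le\Big(\frac1V+\frac{|P|}{\Delta^2}\Big)|\dot u|\le\frac{|\dot u|}{V-|P|}\le\frac{|\dot u|}{(1-q)B}.
\]
Moreover,
\[
\frac{(1-q)^{1/2}}{B(1+q)^{3/2}}\le\frac{\Delta}{(V+|P|)^2}\le g\le\frac{\Delta}{(V-|P|)^2}\le\frac{(1+q)^{1/2}}{B(1-q)^{3/2}},
\]
which gives $|\lambda g-1|\le\mu$. From \eqref{eq:machine} and $\dot E=\operatorname{Im}(\dot ue^{-\jj\delta})-\omega V\cos\varphi$, we obtain
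\begin{equation}\label{eq:form}
\begin{aligned}
\dot S={}&-D\omega^2+(1-\lambda g)E\omega+\lambda gE\zeta\\
&+\tau\Big[-E^2+(D^2+MV\cos\varphi)\omega^2-M\omega\operatorname{Im}(\dot ue^{-\jj\delta})\Big].
\end{aligned}
\end{equation}

Put $s=|\dot u|/(rB)$. The second and third terms of \eqref{eq:form} add up to at most $|E|(\mu|\omega|+(\kappa-\mu)s)$. By the Young and Cauchy--Schwarz inequalities, this is at most
\[
\frac{\kappa^2}{2D}E^2+\frac{D}{2\kappa}\big(\mu\omega^2+(\kappa-\mu)s^2\big).
\]
Since $V\le(1+r)B$ and $|\omega|s\le\omega^2+\frac12(s^2-\omega^2)$, the bracket in \eqref{eq:form} is at most $-E^2+H\omega^2+\frac12rMB(s^2-\omega^2)$. Adding these bounds and using $\tau H=D/2$ gives
\begin{equation}\label{eq:final}
\dot S\le-\Big(\tau-\frac{\kappa^2}{2D}\Big)E^2+\psi\,(s^2-\omega^2),\qquad \psi:=\frac{D(\kappa-\mu)}{2\kappa}+\frac{\tau rMB}{2}>0 .
\end{equation}
The coefficient of $E^2$ is negative by \eqref{eq:test}.

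Let $\Gamma_{ik}=B_{ik}/(r_iB_{i0})$ for $i,k\ge1$, and choose $\vartheta\in(0,1)$ at least as large as every row sum of $\Gamma$. Define
\[
w_i(v,\eta)=\psi_i\Big(\frac{|v|^2}{\sqrt\vartheta\,(r_iB_{i0})^2}-\sqrt\vartheta\,|\eta|^2\Big).
\]
Note that $|\dot y|=|\omega|$ and $|f|^2\le c(\omega^2+E^2)$. The estimates above treat $\omega$, $E$ and $\dot u$ in \eqref{eq:form} as independent variables. By \eqref{eq:final}, $w_i-\dot S_i$ is a positive definite quadratic form in them. Its coefficients are continuous in $(\delta,u)$, so it remains uniformly positive definite on a slightly larger disc. This proves Condition~\ref{co:dev}.

Let $\hat p^\T=\mathbf 1^\T(I-\Gamma)^{-1}$. Then $\hat p>0$ and $\hat p^\T\Gamma\le\hat p^\T$ entrywise. If $v=-C\eta$, then $s_i:=|v_i|/(r_iB_{i0})\le\sum_k\Gamma_{ik}|\eta_k|$. By Cauchy--Schwarz,
\[
\sum_i\hat p_is_i^2\le\vartheta\sum_{i,k}\hat p_i\Gamma_{ik}|\eta_k|^2\le\vartheta\sum_k\hat p_k|\eta_k|^2 .
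\]
So Condition~\ref{co:couple} holds with $p_i=\hat p_i/\psi_i$.

Finally, on the two branches we have $\omega=E=0$, $\sin\varphi=-P/V$ and $\cos\varphi=\pm\Delta/V$. Thus the sink has level $0$, and the saddle has index one and level $2\lambda$. Theorems~\ref{th:compose} and~\ref{th:uep} give the remaining assertions, because $\bar\omega$ can be taken arbitrarily large.
\end{proof}

For instance, \eqref{eq:test} holds with $r_i=0.1$ when $|P_i|\le0.2B_{i0}$ and the damping ratio $D_i/(2\sqrt{M_iB_{i0}})$ is at least $0.7$. For unloaded machines with sufficiently large damping, it holds with $r_i=1/4$.

Some bound on the mutual coupling is unavoidable. Take two unloaded machines with $B_{10}=B_{20}=1$, $B_{12}=B_{21}=r<1$ and all $\alpha_{ik}=0$. At the equilibrium $(\pi,\pi)$, both machines are on their saddle branches. The stiffness matrix has eigenvalues $-1$ and $2r-1$. For $r>1/2$ the index is therefore one, whereas \eqref{eq:add} would give two. For unloaded and strongly damped machines, the coupling bound from \eqref{eq:test} is thus within a factor of two of the best possible uniform bound.

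\section{Concluding Remarks}\label{sec:end}

With indefinite storage functions, delta dissipativity applies to the whole invariant state set of a multistable device. Under Assumption~\ref{as:device}, we characterized the devices that admit such a certificate. With hyperbolic and linearly controllable equilibria, we also characterized the attainable supply rates. Under the coupling and input-range conditions, the certificates determine a global energy function of the lossy network, together with the number, indices and energies of its equilibria. When each device has one stable branch, they also give the closest-UEP level.

The results do not cover systems without an angle reference, or families of networks in which unstable equilibria bifurcate. Efficient computation of the storage functions of Theorem~\ref{th:exact} for high-order devices also remains open.

\end{document}
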